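# The Number of Rounds of Information Propagation Needed in Multiview Boosting

Claude

*Autonomous unpublished manuscript*

***Abstract*—** In multiview boosting, each view builds weak classifiers from its own features, and the views exchange information in rounds. We ask how many rounds are needed when some vote of weak classifiers from all the views has margin $\eta$. Boosting with a shared weight distribution reaches error $\epsilon$ in $O(\eta^{-2}\log(1/\epsilon))$ rounds. We consider arbitrary randomized protocols with unlimited local computation, at most $H$ weak classifiers per view, and $B$-bit messages. We assume that $\rho=\log H/\log B\ge3$, that $\epsilon\le1/20$, and that $B$ and the sample size $n$ exceed a fixed polynomial in the number of views, $\log H$, $1/\eta$, and $1/\epsilon$. For real-valued weak classifiers of finite precision and second moment at most one, we prove that the optimal number of rounds has order
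$$\min\{(\rho/(\eta^2\epsilon))^{1/3},\ (\eta^2\epsilon)^{-1/2}\}$$
for two or more views. For binary weak classifiers and fixed $\epsilon$, the same formula is tight within a factor $O((\log n)^{1/3})$. It is tight within a constant factor at both ends, giving $\eta^{-2/3}$ for bounded $\rho$ and $\eta^{-1}$ for $\rho\ge1/\eta$.

***Index Terms*—** Boosting, communication complexity, convergence, data fusion, lower bounds, multiview learning.

## I. INTRODUCTION

The views of an object are often held by different sensors or organizations. Each holder can compute at length on its own features, but every exchange requires the holders to wait for one another. The number of exchanges is therefore a basic cost of multiview learning.

Peng *et al.* [1] introduced Boost.SH, which propagates information between views through one shared weight distribution. They found experimentally that it outperforms boosting with independent distributions. Their convergence theorems, however, assume that one view has edge $\eta$ under every distribution, in which case that view could learn alone. Propagation matters when the views are only *jointly* weak, so that the useful view changes with the distribution. The analysis of AdaBoost [2] then shows that Boost.SH reaches error $\epsilon$ in $O(\eta^{-2}\log(1/\epsilon))$ rounds.

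This paper determines how much of that interaction is necessary, with no restriction on what a message contains. The answer depends on the ratio $\rho=\log H/\log B$, which compares the number $H$ of weak classifiers in a view with the message length $B$. For decision stumps on polynomially many features of polynomial range, $\rho$ is bounded. For long decision lists, $\rho$ is large.

Our contributions are as follows. The round bounds hold under the size assumptions (2) below.

1) A corrective variant of Boost.SH, called cBoost.SH, is presented. It reaches any fixed error in $O(\min\{(\rho/\eta^2)^{1/3},1/\eta\})$ rounds, regardless of the number of views.

2) A family of two-view problems is constructed in which every protocol uncovers at most one level of hidden features per round, up to a small statistical error.

3) For real-valued weak classifiers with second moment at most one, the resulting upper and lower bounds match in $\eta$, $\epsilon$, and $\rho$ simultaneously.

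4) For binary weak classifiers and fixed error, the bounds match within $O((\log n)^{1/3})$, and within a constant when $\rho\ge1/\eta$. For bounded $\rho$ they match within a constant at every $\epsilon\le1/20$.

Section II reviews earlier work. Section III gives the model and the main results. Sections IV and V present and analyze cBoost.SH. Section VI develops the lower bounds, and Section VII concludes. The proofs are in the appendices.

## II. RELATED WORK

Boost.SH [1] and Mumbo [3] communicate once for every weak classifier. Collaborative prediction [4] and networked information aggregation [5], [6] analyze parties with different features who pass predictions to one another. These works study particular forms of exchange. Recent work on regression with distributed features treats privacy constraints [7] and the total number of bits [8]. Our subject is the number of rounds when messages are long and arbitrary.

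Round lower bounds in distributed optimization have been proved for restricted families of algorithms, with partitioned examples [9] and with partitioned features [10]. Related bounds hold for proximal oracles [11]. The exponent $2/3$ occurs for minimizing a maximum of convex functions [12] and for solving matrix games by matrix-vector products [13], [14]. Those are oracle results. Their lower bounds do not cover a party that can inspect its whole view and send any summary of it. In the other direction, a matrix-vector product has one entry per weak classifier and does not fit in a message.

Parallel boosting with a black-box weak learner needs about $\eta^{-2}$ rounds unless the number of calls per round is exponential [15], [16]. Our bounds are smaller because a view may call its learner sequentially between exchanges.

Our algorithm combines totally corrective boosting [17], orthogonal matching pursuit [18], and Clarkson's reweighting of constraints [19], with the large multiplier used in [20]. A rate of $1/\eta$ is familiar from accelerated optimization [21], so that endpoint of the upper bound is the least surprising. The new step is to apply Bessel's inequality only over the few rounds in which reweighting allows a classifier to have a large edge.

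Our lower bound follows the idea of pointer chasing [22]. Here, however, the pointers are statistical dependences between features, and the inputs of the parties are correlated. The additive chain in Section VI is a probabilistic version of the difference chains in [11] and [12].

## III. PROBLEM SETTING AND MAIN RESULTS

### A. Views and Protocols

Examples $(x,y)$ are drawn from an unknown distribution $D$, where $x=(x_1,\dots,x_M)$ and $y\in\{-1,+1\}$. View $j$ has a known class $\mathcal H_j$ of at most $H$ weak classifiers, each a function of $x_j$. We consider two cases.

- *Binary* weak classifiers take the values $\pm1$.
- *Normalized* weak classifiers satisfy $E_D[h^2]\le1$ and take values in a known set of at most $B$ real numbers.

The views are *jointly $\eta$-weak* if there are coefficients $p_h$, for $h\in\bigcup_j\mathcal H_j$, such that
$$\sum_h|p_h|\le1,\qquad y\sum_hp_hh(x)\ge\eta\quad\text{almost surely}.\tag{1}$$
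For binary classifiers, the minimax theorem shows that (1) holds exactly when, under every reweighting, some view has a classifier whose edge is at least $\eta$ in absolute value.

Party $j$ receives view $j$ and the labels of $n$ independent training examples. In a *round*, all parties simultaneously broadcast $B$ bits each. Local computation is unlimited, and shared randomness is allowed.

After $R$ rounds a test example arrives. Each party sends one more $B$-bit message, which may depend on its training data, the earlier messages, and its view of the test example. The prediction is an arbitrary function of the messages. This last step models fusion at the decision level and is not counted in $R$.

Let $R_{\rm norm}$ and $R_{\rm bin}$ be the least $R$ such that, for all classes of the respective type, some $R$-round protocol has expected test error at most $\epsilon$ for every admissible $D$ satisfying (1).

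### B. Main Results

The letters $c,C,C_0,C_1$ denote positive absolute constants. We assume throughout that $M,B\ge2$, $0<\eta\le1/2$, $0<\epsilon\le1/20$, and
$$\rho=\frac{\ln H}{\ln B}\ge3,\qquad n,B\ge\Big(\frac{M\ln H}{\eta\epsilon}\Big)^{C_0},\tag{2}$$
with $C_0$ sufficiently large. Some lower bound on $\rho$ is needed, since a small class can be broadcast in one round. Define
$$\Psi(a)=\min\{(\rho/a)^{1/3},\ a^{-1/2}\}.$$

***Theorem 1:*** Under (2),
$$c\,\Psi(\eta^2\epsilon)-2\ \le\ R_{\rm norm}\ \le\ C\,\Psi(\eta^2\epsilon).$$

***Theorem 2:*** Let $L=\ln(1/\epsilon)$ and $\Gamma=\min\{(L/\eta^2)^{1/3},1/\eta\}$. Under (2),
$$R_{\rm bin}\le C\min\{L\,\Psi(\eta^2),\ \rho\,\Gamma\},\tag{3}$$
$$R_{\rm bin}+2\ge c\max\Big\{\frac{\Psi(\eta^2)}{(\ln n)^{1/3}},\ \min\{\rho,1/\eta\},\ \Gamma\Big\}.\tag{4}$$

The upper bounds are attained by deterministic protocols (Appendix B). The lower bounds use only two nontrivial views (Appendix D). Table I lists the consequences for binary classifiers.

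**TABLE I. Optimal number of rounds for binary weak classifiers**

| Size of the classes | Error | Rounds |
|---|---|---|
| $\rho$ bounded | any $\epsilon\le1/20$ | $\Theta(\min\{(L/\eta^2)^{1/3},1/\eta\})$ |
| $3\le\rho\le1/\eta$ | fixed | $(\rho/\eta^2)^{1/3}$, within $O((\ln n)^{1/3})$ |
| $\rho\ge1/\eta$ | fixed | $\Theta(1/\eta)$ |

The message length enters only through $\ln B$. Within the range (2), replacing $B$ by any fixed power of $B$ saves at most a constant factor in Theorem 1.

## IV. cBOOST.SH: CORRECTIVE BOOSTING WITH SHARED WEIGHTS

### A. Shared Weights

Fix positive example weights $\omega_i$ that sum to one, and put $\langle u,v\rangle=\sum_i\omega_iu_iv_i$. Identify a weak classifier with the vector $(y_ih(x_i))_i$, scaled to unit norm. Zero vectors are discarded. Let $A_j$ be the resulting set of vectors for view $j$. To broadcast a classifier means to broadcast its values on the sample.

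For a subspace $V$, let $P_V$ be the orthogonal projection onto $V$. Define the *shared weight vector* $w(V)$ as the projection of the all-ones vector $\mathbf 1$ onto the cone $\{w\ge0\}\cap V^\perp$. The polar cone is $\{u\le0\}+V$, so Moreau's decomposition gives
$$\ell(V):=\min_{F\in V}\|(\mathbf 1-F)_+\|^2=\|w(V)\|^2=\langle w(V),\mathbf 1\rangle.\tag{5}$$
Thus $\ell(V)$ is the least squared hinge loss of a vote in $V$. It bounds the weighted training error of that vote.

### B. Nets

Each view also keeps weights $\mu(h)$ on its own classifiers. Given parameters $\theta>0$ and $\beta\ge2$, a *net* is a subset of $A_j$ that meets every set
$$\{h\in A_j:|\langle w,h\rangle|>\theta\},\qquad w\in\mathbb R^n,$$
whose $\mu$-weight exceeds $\mu(A_j)/(\beta R)$.

The net theorem [23] states that, for a weighted set system of VC dimension $d$, some $O((d/\alpha)\ln(2d/\alpha))$ points meet every set of relative weight above $\alpha$. Our sets are unions of two halfspaces, so $d=O(n)$. Hence there is a net of size $O(n\beta R\ln(n\beta R))$.

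---

**Algorithm 1** cBoost.SH

**Input:** $R$, $\theta>0$, $\beta\ge2$.

1. Set $V_1=\{0\}$, and $\mu(h)=1$ for all $h$.
2. For $t=1$ to $R$:
   - a) Every party computes $w_t=w(V_t)$.
   - b) Party $j$ sets $U=V_t$. While some $h\in A_j$ has $|\langle w_t-P_Uw_t,h\rangle|>\theta$, it replaces $U$ by $U+\mathrm{span}(h)$.
   - c) Party $j$ broadcasts the classifiers selected in b), together with a net for its current $\mu$.
   - d) Every party forms the span $V$ of $V_t$ and all classifiers selected in b). While some member $h$ of a broadcast net has $|\langle w(V),h\rangle|>\theta$, the first such $h$ is added to $V$. The result is $V_{t+1}$.
   - e) Party $j$ multiplies $\mu(h)$ by $\beta$ for each $h\in A_j$ with $|\langle w(V_{t+1}),h\rangle|>\theta$.

**Output:** The sign of a vote that attains $\ell(V_{R+1})$.

---

Step b) needs only a base learner, with a negative weight treated as a flipped label. Computing a net may require enumerating the class.

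## V. CONVERGENCE ANALYSIS OF cBOOST.SH

***Theorem 3:*** Suppose that $\sum_hp_hh\ge\hat\eta\mathbf 1$ for some coefficients on $\bigcup_jA_j$ with $\sum_h|p_h|\le1$, where $\hat\eta>0$. Let
$$\kappa=\min\{R,\ 1+\ln(eH)/\ln\beta\}.$$
Then
$$\ell(V_{R+1})\le\max\Big\{\frac{2\theta}{\hat\eta},\ \frac{4\kappa}{\hat\eta^2R^3}\Big\}.\tag{6}$$
Over the whole run, each view selects at most $\theta^{-2}$ classifiers in step b), and the output uses at most $(M+1)\theta^{-2}$ classifiers. If the nets are omitted, the same statements hold with $\kappa=R$.

The proof is in Appendix A. It rests on two facts. The corrections that a view proposes in different rounds are orthogonal, and any one classifier has edge above $\theta$ in at most $\kappa$ rounds. Its inner products with the unit correction directions in those rounds therefore sum to at most $\sqrt\kappa$.

The version without nets is already useful. For binary classifiers and $\theta=\eta/8$, it reaches training error $1/4$ in $\lceil4/\eta\rceil$ rounds. Each view sends $O(\eta^{-2})$ classifiers in total, the same order as in the bound for Boost.SH.

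## VI. LOWER BOUNDS ON INFORMATION PROPAGATION

### A. One Level per Round

A *chain* is a sequence $(y,Z_1,\dots,Z_T)$ of finitely valued random variables, with $y$ uniform on $\{\pm1\}$, such that
$$Z_t\ \text{is independent of}\ (y,Z_1,\dots,Z_{t-2})\qquad(2\le t\le T).\tag{7}$$

We hide the chain among irrelevant features. Let $N=B^2$ and $I=(I_2,\dots,I_T)\in\{1,\dots,N\}^{T-1}$. An example from $D_I$ is generated from a fresh copy of the chain as follows.

- Level 1 has the single feature $Z_1$.
- Level $t\ge2$ has $N$ features. The feature in position $I_t$ is $Z_t$. The others are independent draws from the law of $Z_t$.
- View 1 consists of the odd levels and view 2 of the even levels. Any other views are constant.

By (7), the features within one view are mutually independent. A party can recognize $Z_t$ by its dependence on $Z_{t-1}$, but that feature belongs to the other party.

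Let $b_r$ be the Bayes error of predicting $y$ from $Z_1,\dots,Z_r$.

***Theorem 4:*** Let $I$ be uniformly random and $R<T$. For every sample size, every $R$-round protocol has expected test error on $D_I$ at least
$$b_{R+1}-8\sqrt{(R+1)^3/B}.$$

The proof is in Appendix C. It remains to find chains whose initial levels say little about $y$, while all levels together give a large margin.

### B. Two Chains

***Lemma 5 (Additive chain):*** For integers $T\ge2$ and $m\ge4$, there is an integer-valued chain with $E[Z_t]=0$, $|Z_t|\le2m$, and $\sum_tZ_t=y$, such that
$$b_r\ge\tfrac14\exp(-24T/m^2)\qquad(r<T).$$

For the second chain, take one value $z_t\in\{-1,0,1\}$ at each level of view $j$. Let $\phi_j=(T+1-t)z_t$, where $t$ is the first of these levels with $z_t\ne0$. Let $\phi_j=0$ if there is no such level. Thresholds of $\phi_j$ are decision lists.

***Lemma 6 (Path chain):*** For every $T\ge2$, there is a chain with values in $\{-1,0,1\}$ on which $\phi_1-\phi_2=y$, and for which $b_r\ge\frac12(1-r/T)$.

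The path chain gives margin $1/(2T)$ with binary decision lists, as shown in Appendix D. Taking $T\approx1/(2\eta)$ and $B$ large, no $R$-round protocol beats random guessing by more than $O((R+1)\eta)$. In particular, on this problem, fusing independently trained views at the decision level gains at most a constant factor over the guaranteed edge $\eta$. This is a worst-case counterpart of the advantage of shared weights observed in [1].

## VII. CONCLUSION

Under (2), the number of rounds needed to learn from jointly weak views is determined up to constants for normalized weak classifiers. For binary weak classifiers and fixed error, it grows from $\eta^{-2/3}$ to $\eta^{-1}$ as the classes become large relative to the messages.

Three questions remain open. The first is whether the factor $(\ln n)^{1/3}$ in (4) can be removed. The second is the exact dependence on $\epsilon$ for binary classes with unbounded $\rho$. The third is whether nets can be replaced by an efficient procedure for common base learners.

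## APPENDIX A: PROOF OF THEOREM 3

Let $V\subseteq V'$, $w=w(V)$, and $w'=w(V')$. The vector $w'$ lies in the cone that defines $w$, so $\langle\mathbf 1-w,w'\rangle\le0$. With (5), this gives $\langle w,w'\rangle\ge\|w'\|^2$, and hence
$$\|w-w'\|^2\le\ell(V)-\ell(V').\tag{8}$$
Write $\ell_t=\ell(V_t)$ and $r_t=\|w_t-w_{t+1}\|$. Since $\ell_1=1$, we have $\sum_tr_t^2\le1$.

*Active rounds.* Call $h$ *active* in round $t$ if $|\langle w_t,h\rangle|>\theta$. After step d), no member of the current nets is active for $w_{t+1}$. The classifiers reweighted in step e) therefore carry at most a fraction $1/(\beta R)$ of $\mu(A_j)$.

It follows that $\mu(A_j)$ grows by a factor of at most $1+1/R$ per round and never exceeds $eH$. So each classifier is reweighted at most $\ln(eH)/\ln\beta$ times. Allowing for round 1, it is active in at most $\kappa$ of the rounds $1,\dots,R$. Without nets, this holds trivially with $\kappa=R$.

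*Orthogonal corrections.* Let $U$ be the final subspace of party $j$ in step b) of round $t$, and put $u_{j,t}=P_Uw_t$. We have $V_t\subseteq U\subseteq V_{t+1}$ and $w_t\perp V_t$, so $u_{j,t}\in V_{t+1}\cap V_t^\perp$. For fixed $j$, these vectors are therefore pairwise orthogonal. Since $w_{t+1}\perp U$,
$$\|u_{j,t}\|=\|P_U(w_t-w_{t+1})\|\le r_t.$$

Let $e_{j,t}=u_{j,t}/\|u_{j,t}\|$, or zero if $u_{j,t}=0$. The stopping rule in step b) gives, for every $h\in A_j$,
$$|\langle w_t,h\rangle|\le\theta+r_t\,\mathbb 1[h\text{ active in }t]\,|\langle e_{j,t},h\rangle|.\tag{9}$$
Define
$$a_t=\sum_j\sum_{h\in A_j}|p_h|\,\mathbb 1[h\text{ active in }t]\,|\langle e_{j,t},h\rangle|.$$
For each $h$, Bessel's inequality gives $\sum_t\langle e_{j,t},h\rangle^2\le1$. Applying Cauchy–Schwarz over its active rounds and summing with weights $|p_h|$, we obtain
$$\sum_{t=1}^Ra_t\le\sqrt\kappa.\tag{10}$$

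*Decrease of the loss.* Because $w_t\ge0$, equations (5) and (9) yield
$$\hat\eta\,\ell_t\le\Big\langle w_t,\sum_hp_hh\Big\rangle\le\theta+r_ta_t.$$
Suppose that $\ell_{R+1}>2\theta/\hat\eta$. Then $r_ta_t\ge\hat\eta\ell_t/2>0$ in every round. By (8),
$$\frac1{\ell_{t+1}}-\frac1{\ell_t}\ge\frac{r_t^2}{\ell_t^2}\ge\frac{\hat\eta^2}{4a_t^2}.$$
By convexity and (10), $\sum_ta_t^{-2}\ge R^3/\kappa$. Summing over $t$ proves (6).

*Number of classifiers.* Each selection in step b) increases $\|P_Uw_t\|^2$ by more than $\theta^2$. A view thus makes at most $\sum_tr_t^2/\theta^2\le\theta^{-2}$ selections. Each addition in the loop of step d) moves $w(V)$ by more than $\theta$. By (8), there are at most $\theta^{-2}$ such additions. ∎

## APPENDIX B: PROOF OF THE UPPER BOUNDS

Let $z=M\ln H/(\eta\epsilon)$. The protocols use only the first $n'=\lceil z^{C_1}\rceil$ examples. They take $\beta=\sqrt B$, so that $\kappa\le\min\{R,5\rho\}$. We give three protocols, each with expected training error at most $3\epsilon/4$, and then check generalization and message lengths.

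*1) Normalized classifiers.* Run Algorithm 1 with uniform $\omega$ and $\theta=\eta\epsilon/8$. Let $Q=\sum_h|p_h|\,\|h\|$, where $p$ comes from (1) and $\|h\|$ is the empirical norm before scaling. Jensen's inequality gives $E[Q^2]\le1$.

After scaling, Theorem 3 applies with $\hat\eta=\eta/Q$. The expected training error is therefore at most
$$\frac\epsilon4+\frac{4\min\{R,5\rho\}}{\eta^2R^3}.$$
This is at most $\epsilon/2$ for some $R=O(\Psi(\eta^2\epsilon))$.

*2) Binary classifiers, first bound in (3).* Binary classifiers have unit norm under every $\omega$. With $\theta=\eta/8$, Theorem 3 gives $\omega$-weighted error at most $1/4$ in $O(\Psi(\eta^2))$ rounds.

Use this procedure as the base learner of AdaBoost. After $s$ calls with weighted error at most $1/4$, AdaBoost has training error at most $(3/4)^{s/2}$ [2]. Hence $O(L)$ calls suffice. Every party can compute the AdaBoost weights from the messages.

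*3) Binary classifiers, second bound in (3).* Here $w$ denotes a probability vector, and $w\cdot h=\sum_iw_iy_ih(x_i)$. Let $w_t$ minimize the relative entropy to the uniform distribution, subject to $|w\cdot h|\le\eta/2$ for all classifiers broadcast before round $t$. Let $J_t$ be the minimum, or $\infty$ if the constraints are infeasible.

The protocol stops once $J_t>L'=\ln(2/\epsilon)$. Until then, the parties broadcast nets and update $\mu$ as before, using the edge $w\cdot h$ and the threshold $\eta/2$. As in Appendix A, each classifier is active in at most $k=\lfloor5\rho\rfloor$ rounds.

Take $R=G(k+1)$, and suppose that $J_R\le L'$. Divide the rounds into $G$ consecutive groups of $k+1$. Let $d_g\le2$ be the $\ell_1$ diameter of the vectors $w_t$ in group $g$. For $s\le t$, the Pythagorean inequality for entropy projections onto convex sets [24] gives $\mathrm{KL}(w_t\|w_s)\le J_t-J_s$. Pinsker's inequality then gives $\sum_gd_g^2\le2L'$.

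Every classifier is inactive in some round of each group. For $t$ in group $g$, it follows that
$$\eta\le\sum_h|p_h|\,|w_t\cdot h|\le\frac\eta2+d_g\sum_{h\text{ active in }t}|p_h|.$$
Subtract $\eta/2$, divide by $d_g$, and sum over $t$. This gives $(k+1)\sum_g\eta/(2d_g)\le k$, so $\sum_g1/d_g\le2/\eta$. Consequently $G\le4/\eta$, and Hölder's inequality gives $G^3\le8L'/\eta^2$. A suitable $R=O(\rho\Gamma)$ therefore forces the protocol to stop.

At that point, no probability vector with all entries at most $2/(\epsilon n')$ is feasible, because such a vector has relative entropy at most $L'$. By the minimax theorem, some convex combination $F$ of broadcast classifiers and their negations has $w\cdot F>\eta/2$ for all such vectors. Thus fewer than $\epsilon n'/2$ examples have margin at most $\eta/2$.

By Hoeffding's inequality, a majority of $O(L/\eta^2)$ classifiers sampled from $F$ has expected training error at most $3\epsilon/4$. The parties choose the first majority that attains this bound.

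*Generalization and message lengths.* In each case the output is a vote of $O(L)$ threshold functions, each involving at most $s=O(M/(\eta\epsilon)^2)$ weak classifiers. The logarithm of the growth function of this family is $O(Ls\ln(MHn'))$. By the VC inequality, the expected test error exceeds the expected training error by
$$O\Big(\sqrt{Ls\ln(MHn')/n'}\Big),$$
which is at most $\epsilon/4$ for large $C_1$.

A training message has
$$O\big(\theta^{-2}+n'\sqrt B\,R\ln(n'BR)\big)$$
classifiers, each costing $n'\lceil\log_2B\rceil$ bits. At test time, a party sends the values of its classifiers that occur in the output. Both messages fit in $B$ bits when $C_0$ is large relative to $C_1$. ∎

## APPENDIX C: PROOF OF THEOREM 4

Fix the random coins and the training labels. Views $3,\dots,M$ may be dropped, since their messages are determined by the earlier messages. Give each party its view of the test example at the start. The protocol now has $R+1$ rounds, and its prediction is a function of a transcript of $K=2B(R+1)$ bits.

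A *column* lists the values of one feature on all $n+1$ examples. Let $\mathbf Z_t$ be the column of level $t$ that carries the chain, and let $\mathbf Z=(\mathbf Z_1,\dots,\mathbf Z_T)$. Write $\mathbf Z^j$ for the chain columns in view $j$, and $\mathbf Z^j_{\le r}$ for those at levels at most $r$. Let $X^j$ be the entire feature array of party $j$. Given $\mathbf Z$ and the test label, $X^1$ and $X^2$ are independent, and the law of $X^j$ depends only on $\mathbf Z^j$.

*Real and ideal transcripts.* For a transcript $\tau$ of $r-1$ rounds, let $E^j_\tau$ be the event that $X^j$ is consistent with the messages of party $j$ in $\tau$. The transcript equals $\tau$ exactly on $E^1_\tau\cap E^2_\tau$. Hence, given $\mathbf Z$ and $\tau$, the two messages in round $r$ are independent. The message of party $j$ is computed from an input with law
$$\mathrm{Law}(X^j\mid\mathbf Z^j,E^j_\tau).$$

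Define an *ideal* transcript in the same way, but in round $r$ use
$$\mathrm{Law}(X^j\mid\mathbf Z^j_{\le r},E^j_\tau).$$
If the conditioning event has probability zero, send a fixed message. The first $r$ ideal rounds are a randomized function of $\mathbf Z_1,\dots,\mathbf Z_r$. The chains of different examples are independent, so the prediction from the ideal transcript has error at least $b_{R+1}$. We now couple the two transcripts.

*Rare transcripts.* Call $\tau$ *bad* for party $j$ in round $r$ if
$$P(E^j_\tau\mid\mathbf Z^j_{\le r})<2^{-2K}.$$
There are at most $2^K$ transcripts, and the real transcript can equal $\tau$ only on $E^j_\tau$. For each $j$ and $r$, the real transcript is therefore bad with probability at most $2^{-K}$.

*One message.* Fix $j$ and $r$, and condition on $\mathbf Z^j_{\le r}$. Let $W$ list the chain columns of view $j$ above level $r$, and let $\nu$ be its law. By (7), all columns of view $j$ above level $r$ are independent, and those on one level are identically distributed. Moreover, $X^j$ is independent of the positions $I_t$ on those levels.

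For any event $F$ of positive probability determined by $X^j$, we claim that
$$\mathrm{KL}\big(\mathrm{Law}(W\mid F)\,\|\,\nu\big)\le\frac1N\ln\frac1{P(F)}.\tag{11}$$
Indeed, the law of these columns given $F$ has relative entropy at most $\ln(1/P(F))$ from their product law. For fixed positions $(I_t)$, the $N$ simultaneous cyclic shifts of the positions select disjoint families of columns, each with unconditioned law $\nu$. Relative entropy from a product law is at least the sum of the marginal relative entropies. Averaging over the uniform positions and using convexity proves (11).

Let $\tau$ be a transcript that is not bad. Put $E=E^j_\tau$, and let $\xi$ be the next message of party $j$. Apply (11) to the events $E\cap\{\xi=a\}$ and average over $a$. Since $\xi$ has entropy at most $B\ln2$,
$$\mathrm{KL}\big(\mathrm{Law}(\xi,W\mid E)\,\|\,\mathrm{Law}(\xi\mid E)\otimes\nu\big)\le\frac{(2K+B)\ln2}{N}\le\frac{3K}{N}.$$

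By Pinsker's inequality, these two laws are within $\Delta=\sqrt{3K/(2N)}$ in total variation. So are their marginals $\mathrm{Law}(W\mid E)$ and $\nu$. The triangle inequality gives
$$E_{W\sim\nu}\,\mathrm{TV}\big(\mathrm{Law}(\xi\mid E,W),\ \mathrm{Law}(\xi\mid E)\big)\le2\Delta.\tag{12}$$
The two laws in (12) are those of the real and the ideal message. Where the first is undefined, any choice satisfies the bound.

*Coupling.* Use the same $\mathbf Z$ and test label in both processes. As long as the transcripts agree, couple the next messages of each party maximally.

In the ideal process, the transcript $\tau$ before round $r$ is generated from $\mathbf Z_1,\dots,\mathbf Z_{r-1}$. Every level in $W$ is at least two above $r-1$, and at least two above every level in $\mathbf Z^j_{\le r}$. By (7), $W$ is therefore independent of $(\tau,\mathbf Z^j_{\le r})$ in the ideal process and has law $\nu$.

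Consider the event that the first disagreement occurs in round $r$ and involves party $j$. The part of this event with a bad transcript has probability at most $2^{-K}$, computed in the real process. The remaining part has probability at most $2\Delta$, computed in the ideal process by (12). Since $N=B^2$, the total probability of a disagreement is at most
$$2(R+1)\Big(2^{-K}+2\sqrt{3(R+1)/B}\Big)\le8\sqrt{(R+1)^3/B}.\qquad∎$$

## APPENDIX D: PROOF OF THE LOWER BOUNDS

### A. Proof of Lemma 5

Let $\psi(i)=(m-|i|)_+$ on the integers. Draw $g_1,\dots,g_{T-1}$ independently of each other and of $y$, with probabilities proportional to $\psi^2$. Put $g_T=0$, $Z_1=y+g_1$, and $Z_t=g_t-g_{t-1}$ for $t\ge2$. Property (7), the zero means, the range bound, and the identity $\sum_tZ_t=y$ are immediate.

For $r<T$, observing $Z_1,\dots,Z_r$ is equivalent to observing $y+g_1,\dots,y+g_r$. The Hellinger affinity between the laws of $g_1+1$ and $g_1-1$ is
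$$1-\frac{\sum_i(\psi(i+1)-\psi(i-1))^2}{2\sum_i\psi(i)^2}\ge1-\frac{8m}{4m^3/3}=1-\frac6{m^2}.$$
Affinity is multiplicative over independent observations. The Bayes error between two equally likely laws is at least one quarter of their squared affinity. Hence
$$b_r\ge\tfrac14(1-6/m^2)^{2r}\ge\tfrac14e^{-24T/m^2}.\qquad∎$$

### B. Proof of Lemma 6

Draw $v$ uniformly from $\{1,\dots,T\}$, independently of $y$, and let $s=(-1)^{v+1}y$. Set $Z_t=0$ for $t<v$, and $Z_t=s$ for those $t\in\{v,v+1\}$ with $t\le T$. For $t\ge v+2$, draw $Z_t$ independently from the law $\nu_t$ that gives probability $1/(T-t+2)$ to each of $\pm1$ and the rest to zero.

Fix $t\ge2$. The values $Z_1,\dots,Z_{t-2}$ determine whether $v\le t-2$. If so, $Z_t$ is a fresh draw from $\nu_t$. Otherwise they are all zero and, given $y$, the index $v$ is uniform on $\{t-1,\dots,T\}$. The choices $v=t-1$ and $v=t$ give opposite signs to $Z_t$, and the other choices give zero. So $Z_t$ again has law $\nu_t$, which proves (7).

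The view containing level $v$ has $\phi=(T+1-v)s$. The other view has $\phi=(T-v)s$, including when $v=T$. Thus $\phi_1-\phi_2=(-1)^{v+1}s=y$. On the event $v>r$, the first $r$ levels vanish and $y$ is uniform. This gives the bound on $b_r$. ∎

### C. Common Construction

In every case below $T=O(1/(\eta\epsilon))$. By (2), the error term in Theorem 4 is then at most $\epsilon/100$. The classes will not depend on $I$, so an average error above $\epsilon$ yields a fixed $D_I$ on which the protocol fails. Put $k_0=\lfloor(\rho-1)/2\rfloor$, so that $k_0\ge\rho/5$ and $BN^{k_0}\le H$.

For the additive chain and an integer $k\le\min\{T,k_0\}$, divide the levels of each view into blocks of at most $k$ levels. We can do this with $G\le\min\{T,4T/k\}$ blocks in total.

A *block sum* adds one chosen feature from each level of a block. A view has at most $TN^k$ block sums. Each is a sum of at most $k$ independent centered variables bounded by $2m$. The $G$ block sums that choose the chain features add up to $y$.

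To obtain binary classifiers, we use the following identity, valid for integers $\Lambda\ge1$ and $|S|\le\Lambda$:
$$\frac1{2\Lambda}\sum_{i=-\Lambda}^{\Lambda-1}\mathrm{sign}\big(S-i-\tfrac12\big)=\frac S\Lambda.\tag{13}$$

### D. Lower Bound in Theorem 1

Suppose that $T=R+2\le c\Psi(\eta^2\epsilon)$. Use the additive chain with $m=\lceil5\sqrt T\rceil$ and $k=\min\{T,k_0\}$. Let $q=12\epsilon$.

With probability $q$, an example is *hard* and is drawn from $D_I$. Otherwise its label is uniform, all its level features are zero, and view 1 is shown the label. Both views are told whether the example is hard.

The weak classifiers are the block sums divided by $2m\sqrt{qk}$, together with the classifier $h_0$ in view 1 that equals zero on hard examples and $y$ on the others. All have second moment at most one. By (2), they take at most $B$ values, and each view has at most $BN^k\le H$ of them.

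Give weight $1/2$ to $h_0$, and weight $1/(2G)$ to each block classifier that uses the chain features. The margin is $1/2$ on examples that are not hard. On hard examples it is
$$\frac1{4Gm\sqrt{qk}}\ge\frac1{96}\sqrt{\frac{k}{qT^3}}.$$
The assumption on $T$ gives $\eta^2\epsilon T^3\le5c^2k$ for $c\le1$. The margin is therefore at least $\eta$ when $c$ is small.

Condition on which examples are hard and on the labels of the others. If the test example is hard, Theorem 4 applies with the hard training examples as the sample. By Lemma 5, the overall error is at least
$$q\Big(\frac1{4e}-\frac{\epsilon}{100}\Big)>\epsilon.\qquad∎$$

### E. Lower Bounds in Theorem 2

*Third term of (4).* Suppose that $T=R+2\le c\Gamma$. Use the additive chain with $k=1$ and $m=\lfloor1/(2\eta T)\rfloor$. For small $c$ we have $m\ge4$, and hence $m\ge0.4/(\eta T)$.

The weak classifiers are the decision stumps in (13), with $\Lambda=2m$. Each view has at most $4mTN\le H$ of them, and the margin is $1/(2mT)\ge\eta$. The error is at least
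$$\tfrac14\exp(-150\eta^2T^3)-\epsilon/100.$$
Since $\eta^2T^3\le c^3L$ and $\epsilon\le1/20$, this exceeds $\epsilon$ for small $c$.

*Second term of (4).* Suppose that $R+1\le\min\{k_0,1/(4\eta)\}$. Use the path chain with $T=2(R+1)$.

A weak classifier in view $j$ chooses one feature on each of its levels, computes $\phi_j$, and applies one of the thresholds in (13) with $\Lambda=T$. There are at most $2TN^{R+1}\le H$ such classifiers. Lemma 6 and (13) give margin $1/(2T)\ge\eta$. The error is at least $1/4-\epsilon/100>\epsilon$.

*First term of (4).* Let $\lambda=\ln(200(n+1)/\eta)=O(\ln n)$, and suppose that $T=R+2\le c\Psi(\eta^2\lambda)$. In particular, $T\le1/\eta$. Use the additive chain with
$$m=\lceil5\sqrt T\rceil,\qquad k=\min\{T,k_0\},\qquad\Lambda=\min\big\{2mk,\ \lceil2m\sqrt{2k\lambda}\rceil\big\}.$$
The weak classifiers are the thresholds (13) of all block sums. Each view has at most $2\Lambda TN^k\le H$ of them.

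By Hoeffding's inequality, the probability that some block sum of chain features leaves $[-\Lambda,\Lambda]$ is at most $2Te^{-\lambda}$. Condition $D_I$ on the complementary event. This changes the law of $n+1$ examples by at most $1/100$ in total variation.

Under the conditioned distribution, (13) gives margin
$$\frac1{G\Lambda}=\Omega\Big(\sqrt{k/(T^3\lambda)}\Big)$$
almost surely, which is at least $\eta$ for small $c$. The error is at least $1/(4e)-\epsilon/100-1/100>\epsilon$. We conclude that
$$R_{\rm bin}+2\ge c\,\Psi(\eta^2\lambda).\tag{14}$$

If $\rho\le(\eta^2\lambda)^{-1/2}$, then $\Psi(\eta^2\lambda)=\lambda^{-1/3}\Psi(\eta^2)$, and (14) is the required bound. Otherwise $\rho\ge(\rho/(\eta^2\lambda))^{1/3}$, so $\min\{\rho,1/\eta\}\ge\lambda^{-1/3}\Psi(\eta^2)$. The bound for the second term then applies. ∎
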